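# Adaptive Switchback Designs for Experimentation on Networks That Respond to Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an experiment with spillover and carryover effects in which the interference network changes over time. Each individual has a hidden, non-stationary Markovian state. This state determines which treatments currently reach the individual, and those treatments in turn move the state. The network is therefore unknown in advance and depends on the experiment itself. We propose the *duel design*, which assigns each round's treatments after seeing that round's network. It estimates the global average treatment effect (GATE) with mean squared error (MSE) $\widetilde O(\tau D/NT)$. Here $N$ is the number of individuals, $T$ the horizon, $\tau$ the mixing time, and $D$ a bound on the average number of individuals one meets in $\widetilde O(\tau)$ rounds. Without mixing, the estimator is exactly unbiased, and its variance is an explicit sum over a counterfactual conflict graph that the experimenter never sees. For changing networks of degree $d$ and $\tau\le T/2$, we show that the minimax MSE is $\widetilde\Theta\big(\frac{\tau}{T}\min\{1,d^2\tau/N\}\big)$. Every non-adaptive design, with any estimator, has worst-case MSE $\Omega\big(\frac{\tau}{T}\min\{1,2^{d\lfloor\tau\rfloor}/N\}\big)$. Thus, once $d\lfloor\tau\rfloor\ge\log_2N$, no clustered switchback improves on a pure switchback by more than a logarithmic factor, while adaptivity can gain a factor of nearly $N$.

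**Keywords:** Global Average Treatment Effect, Adaptive Design, Endogenous Networks, Markov Decision Process, Minimax Lower Bounds

## 1 Introduction

Online platforms use A/B tests to decide whether to launch a change for everyone. Two forms of interference complicate this decision. Under spillover, an outcome depends on treatments applied nearby. Under carryover, it depends on treatments applied earlier. The usual remedies are cluster randomization [17, 19, 20] and switchbacks [1, 10], respectively.

Jia, Kallus and Yu [13] analyzed the combination of the two, which randomizes over products of spatial clusters and time blocks. On a fixed, known graph with rapidly mixing states, their MSE bound is the product of the spatial and temporal rates. With a good clustering, it is of order $\tau/NT$ up to logarithms.

In the applications that motivate such designs, the graph is rarely fixed. A courier crosses several pricing regions in one shift, a player joins a new lobby after each match, and a patient is transferred between wards. Each carries the effects of earlier treatments along. Moreover, where an individual goes next is often one of those effects.

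This creates two difficulties. First, an individual is informative about a global launch only if their whole recent route receives the same arm. For a schedule drawn in advance, this can be exponentially unlikely. Second, the best static designs start from the conflict graph [14, 15], which records the potential outcomes that cannot be observed together. Here two outcomes conflict when the route of one individual *under global treatment* meets the route of another *under global control*. This graph is not observable even after the experiment.

We show that both difficulties can be overcome if the experimenter sees the current round's network before assigning the current round's treatments.

### 1.1 Our Contributions

In the duel design, each individual holds a weighted ticket for each arm. When two tickets demand opposite arms at the same place, a weighted coin eliminates one and gives its weight to the other. The surviving weights define the estimator. Our main theorem shows that

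$$\mathrm{MSE}(\widehat\Delta)=\widetilde O\Big(\frac{\tau}{T}\cdot\frac{D}{N}\Big),$$

where $D$ is the contact degree defined in Section 2.5. The design needs no clustering, no model of how the network evolves, and no knowledge of $D$. We complement this bound as follows.

1. **An exact variance formula.** With arbitrary carryover, the estimator is unbiased, and its variance is a sum over the edges of the counterfactual conflict graph (Theorem 2).
2. **The minimax rate.** For changing networks of bounded degree, the design is optimal among all designs and estimators. This holds up to logarithmic factors in general, and up to constants when there is no mixing (Theorem 3).
3. **An exponential price for non-adaptivity.** For every non-adaptive design, the factor $d^2\tau$ in the minimax rate is replaced by at least $2^{d\tau}$. A polynomial gap remains for individuals moving at unit speed in the plane (Theorem 4).
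4. **Inference.** We give a finite-sample confidence interval whose width is computed from the record of duels (Proposition 1).

| Network | Duel design | Non-adaptive designs |
|---|---|---|
| Fixed; on average $\bar d_2$ nodes within two hops | $\widetilde O\big(\frac{\tau\bar d_2}{NT}\big)$ | $\widetilde O\big(\frac{\tau\, 4^{d_\Pi}\lvert E_\Pi\rvert}{N^2T}\big)$ [13], where $\lvert E_\Pi\rvert\ge N\bar d_2$ |
| Changing; degree at most $d$ | $\widetilde O\big(\frac\tau T\min\{1,\frac{d^2\tau}N\}\big)$, minimax | $\Omega\big(\frac\tau T\min\{1,\frac{2^{d\tau}}N\}\big)$ |
| Unit-speed planar motion; bounded occupancy | $\widetilde O\big(\frac\tau T\min\{1,\frac{\tau}N\}\big)$ | $\widetilde\Omega\big(\frac\tau T\min\{1,\frac{\tau^2}N\}\big)$ |

**Table 1.** MSE bounds for integer $\tau\le T/2$. In the first row, $d_\Pi$ and $E_\Pi$ are the maximum cluster degree and the set of dependent pairs of a clustering $\Pi$. Tildes hide logarithmic factors.

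### 1.2 Related Work

**Fixed networks.** The conflict graph design of Kandiros, Pipis, Daskalakis and Harshaw [14] attains variance $O(\lambda/N)$ in a single period, where $\lambda$ is the largest eigenvalue of a known conflict graph. Kandiros, Harshaw and Sävje [15] and Karwa and Airoldi [16] develop minimax theory for that setting. We take the idea of designing around conflicts from [14]. Karwa and Airoldi also show that not knowing group memberships at the design stage can cost a factor exponential in the group size. That result is a single-period relative of Theorem 4.

**Changing and endogenous networks.** The closest work is by Jia, Frazier, Kallus and Yu [12]. They bound the MSE of a truncated Horvitz–Thompson estimator when the graphs evolve independently of treatment. We allow the network to respond to treatment, optimize over designs, and prove lower bounds. Treatment-dependent networks are studied in [3, 7, 21] under structural outcome models. For example, Wang, Bakhitov and Coey [21] assume linear exposure and a known treatment-invariant subgraph. Their edges may respond to simultaneous treatments, whereas ours respond to earlier ones, so the models are not nested. Adaptive experiments have also been used to learn an unknown network [8].

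**Carryover and off-policy evaluation.** Our mixing assumption and our truncation of the treatment history come from Hu and Wager [10] and from [13]. Glynn, Johari and Rasouli [9] study adaptive switchbacks for a stationary chain with observed states. Our weights are sequential importance weights. In partially observed systems, the variance of such weights typically grows exponentially with the history length [11]. Under the duel design, it grows linearly in the number of conflicts.

**Sampling methods.** Merging two weights by a weighted coin is a classical step. It appears in Chao's reservoir scheme [2] and in the pivotal method of Deville and Tillé [6]. We apply it to conflicts as they are discovered, and show that the second moments remain tractable when the coins themselves determine which conflicts are discovered.

## 2 Model Setup and Experimental Design

There are $N$ individuals, $T$ rounds, and a finite set $\mathcal C$ of *sites*. In round $t$, the experimenter assigns arms $W_t\in\{0,1\}^{\mathcal C}$. Sites may be regions, listings, or the individuals themselves. The letters $c,C$ denote positive universal constants, and $\log$ is the natural logarithm.

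### 2.1 State-Dependent Interference and Markovian Dynamics

Individual $i$ has a hidden state $S_{it}$ in a measurable space, a *neighborhood* $\mathcal N_{it}\subseteq\mathcal C$, and an outcome $Y_{it}$.

**Assumption 1 (Local Dynamics).** There are unknown measurable maps $\nu_{it},\mu_{it},F_{it}$, with $\mu_{it}$ taking values in $[0,1]$, such that $S_{i1}=\xi_{i0}$ and

$$\mathcal N_{it}=\nu_{it}(S_{it}),\qquad Y_{it}=\mu_{it}(S_{it},W_{\mathcal N_{it},t})+\epsilon_{it},\qquad S_{i,t+1}=F_{it}(S_{it},W_{\mathcal N_{it},t},\xi_{it}).$$

The variables $\xi=(\xi_{it})$ are mutually independent, and independent of the experimenter's random seed.

The maps may vary arbitrarily with $i$ and $t$. In particular, any deterministic sequence of networks is allowed. An exogenous random sequence is handled by conditioning on it.

**Assumption 2 (Uncorrelated Noise).** Under any design that does not use outcomes, and conditionally on $\xi$ and the seed, the $\epsilon_{it}$ are uncorrelated, with mean zero and variance at most $\sigma^2$.

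Let $P^a_{it}$ be the transition kernel of individual $i$ in round $t$ when the whole neighborhood receives arm $a$.

**Assumption 3 (Mixing).** For a known $\tau\in[1,\infty]$, all $i,t$, both arms $a$, and all state distributions $f,f'$,

$$d_{\rm TV}(fP^a_{it},f'P^a_{it})\le e^{-1/\tau}d_{\rm TV}(f,f').$$

For $\tau=\infty$ this is no restriction. With fixed neighborhoods, the assumptions cover the model of [13] with independent initial states, and $\tau$ is their $t_{\rm mix}$.

The experimenter observes neighborhoods, treatments and outcomes. In an *adaptive* design, $W_t$ may depend on the seed, on all data from earlier rounds, and on the current neighborhoods $(\mathcal N_{it})_i$. In a *non-adaptive* design, it depends on the seed alone. In both cases the estimator may use all the data.

### 2.2 GATE Estimand

Let $\mathcal N_{it}(a)$ and $y_{it}(a)$ be the neighborhood and the value of $\mu_{it}$ when every site receives arm $a$ in every round. Both are functions of $\xi$. The GATE is

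$$\Delta=\frac1{NT}\sum_{i,t}\mathbb E\big[y_{it}(1)-y_{it}(0)\big].$$

It includes the effects that operate through changes in the network.

### 2.3 Duel Design

Fix an integer $r\in[1,T]$. Divide the horizon into $K=\lceil T/r\rceil$ consecutive blocks $B_1,\dots,B_K$ of length $r$, the last possibly shorter, and put $B_0=\emptyset$. Individuals $i$ and $j$ are *in contact* in round $t$ if $i=j$ or $\mathcal N_{it}\cap\mathcal N_{jt}\ne\emptyset$.

A *ticket* is a triple $u=(i,k,a)$, with owner $i$, generation $k\in[K]$ and arm $a\in\{0,1\}$. It is *active* during $B_{k-1}\cup B_k$. The first of these blocks serves as burn-in and the second is used for measurement. Each ticket has a *stake*, initially $1$, and is *live* while its stake is positive.

**Definition 1 (Duel Design).** In each round, observe the neighborhoods and do the following.

1. Go through the pairs of active tickets with opposite arms in a fixed order. If both tickets are live and their owners are in contact, they *duel*. Using a fresh coin, replace their stakes $(x,x')$ by
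$$(x+x',0)\ \text{ with probability }\frac{x}{x+x'},\qquad (0,x+x')\ \text{ otherwise}.$$
2. For every live active ticket, assign its arm to all sites in its owner's neighborhood. Assign control to the remaining sites.

A ticket with stake zero never revives. Hence no two live active tickets make opposite demands after step 1, and step 2 is well defined. Every duel eliminates a ticket, so there are fewer than $2NK$ duels in total.

### 2.4 Stake-Weighted Estimator

Let $\omega_u(t)$ be the stake of $u$ after the duels of round $t$, with $\omega_u(0)=1$. Define

$$\widehat\Delta=\frac1{NT}\sum_{k=1}^K\sum_{t\in B_k}\sum_{i=1}^N\big(\omega_{(i,k,1)}(t)-\omega_{(i,k,0)}(t)\big)Y_{it}.$$

A Horvitz–Thompson estimator would need marginal exposure probabilities. These depend on routes that were never taken. The stakes are available from the record of the experiment.

### 2.5 Contact Degree

Since contacts depend on treatments, we count them under the least favorable treatments. A *steering rule* supplies each individual with a treatment vector of their own in each round, as a randomized function of the states so far. It is only a device for the analysis.

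**Definition 2 (Contact Degree).** Let $D_{ik}$ be the supremum, over steering rules, of the expected number of individuals in contact with $i$ at some time in $B_k$. Set

$$D_r=\frac1{NK}\sum_{i,k}D_{ik}\in[1,N].$$

If the network does not respond to treatment, the supremum plays no role.

## 3 Main Results

**Theorem 1 (MSE Upper Bound).** Under Assumptions 1–3, the duel design satisfies

$$\mathbb E(\widehat\Delta-\Delta)^2\le 12e^{-2r/\tau}\,\mathbf 1\{r<T\}+\frac{(108r+20\sigma^2)D_r}{NT}.$$

In particular, for $r=r^*:=\min\{T,\lceil\tau\log(2NT)\rceil\}$, the MSE is at most $(111r+20\sigma^2)D_r/NT$.

The proof is in Appendices A and B. It has three steps.

1. While a ticket is live, its owner follows exactly the trajectory that the ticket's arm would produce. Mixing makes this trajectory nearly unbiased after the burn-in.
2. Stakes are martingales, and a duel between stakes $x$ and $x'$ has variance $xx'$.
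3. The *product* of two stakes is also a martingale until those two tickets meet. For tickets issued together, each potential conflict therefore contributes exactly $1$ in expectation, however many duels precede it.

With a single generation, this argument gives an identity. Let $t_{ij}$ be the first round in which $i=j$ or $\mathcal N_{it}(1)\cap\mathcal N_{jt}(0)\neq\emptyset$, with $t_{ij}=\infty$ if there is none. The *counterfactual conflict graph* has edge set $E=\{(i,j):t_{ij}<\infty\}$.

**Theorem 2 (Exact Variance).** Let $r=T$ and $\sigma=0$. Under Assumption 1, even if the entries of $\xi$ are arbitrarily dependent,

$$\mathbb E[\widehat\Delta\mid\xi]=\frac1{NT}\sum_{i,t}\big(y_{it}(1)-y_{it}(0)\big),$$

$$\mathrm{Var}(\widehat\Delta\mid\xi)=\frac1{N^2}\sum_{(i,j)\in E}\Big(\frac1T\sum_{t\ge t_{ij}}\big(y_{it}(1)+y_{jt}(0)\big)\Big)^2\le\frac{4|E|}{N^2}.$$

A state may store an individual's entire history, so this theorem allows arbitrary carryover and common shocks. The variance depends only on the two worlds being compared. It does not depend on behavior under mixed exposure or on the order of the duels.

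### 3.1 Special Cases

**Corollary 1.** Take $r=r^*$ and $\sigma\le1$.

- (a) *Fixed graph.* Suppose the neighborhoods are the closed neighborhoods of a fixed graph. Let $\bar d_2$ be the average number of nodes within two hops of a node, counting itself. Then the MSE is at most $Cr\bar d_2/NT$.
- (b) *Treatment-dependent choices.* Suppose each neighborhood is one site. Suppose also that no site has probability above $p$ of being chosen, either initially or from any state under any treatment. Then the MSE is at most $C(r/NT+pr^2/T)$.
- (c) *Dynamic random graphs.* Suppose the graphs are exogenous, and each has the Erdős–Rényi law $G(N,\lambda/N)$, with any dependence over time. Then the MSE for the GATE given the graphs, averaged over the graphs, is at most $Cr(1+(\lambda+\lambda^2)r)/NT$.

*Proof.* In (a), $D_r=\bar d_2$. In (b), two individuals choose independently given the past, so they collide with probability at most $p$ per round under any steering rule. Hence $D_r\le1+Npr$. In (c), two distinct nodes are within two hops with probability at most $(\lambda+\lambda^2)/N$ per round. Hence $\mathbb ED_r\le1+(\lambda+\lambda^2)r$. Apply Theorem 1. ∎

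Individuals with a common neighbor are dependent under every clustering. Part (a) thus improves the rate in [13] by at least the exponential factor $4^{d_\Pi}$, for every graph and clustering. Since $\bar d_2$ is at most the largest eigenvalue of the two-hop graph with loops, it also gives the temporal version of the conflict graph bound that [13] left for future work.

### 3.2 Minimax Optimality

Let $N,T\ge2$ and $1\le d<N$. Let $\mathcal M_d$ be the class of instances satisfying Assumptions 1–3 with $\sigma=0$ and with the individuals as sites, such that under every steering rule:

- each neighborhood has at most $d+1$ sites, and
- each site lies in at most $d+1$ neighborhoods per round.

This class contains every sequence of graphs of maximum degree $d$. Write $R_{\rm ad}$ and $R_{\rm na}$ for the minimax MSE over all estimators and all adaptive or non-adaptive designs, respectively. Put

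$$h=\lfloor\min\{\tau,T/2\}\rfloor.$$

**Theorem 3 (Minimax Rate).**

(a) We have
$$c\,\frac hT\min\Big\{1,\frac{d^2h}N\Big\}\le R_{\rm ad}(\mathcal M_d)\le C\log^2(NT)\,\frac hT\min\Big\{1,\frac{d^2h}N\Big\}.$$
The duel design attains the upper bound, and the logarithmic factor can be dropped if $\tau\ge T$. The lower bound holds even for one graph sequence that is announced in advance.

(b) If $h_1=\lceil\frac\tau8\log N\rceil\le\min\{\sqrt N,T/2\}$, then
$$R_{\rm ad}(\mathcal M_d)\ge\frac{c\,h_1^2}{NT\log(eh_1)}.$$

By (a), ignorance of the future network and its response to treatment together cost at most logarithmic factors in the worst case. By (b), most of that factor is necessary. For fixed $d,\tau$ and horizons polynomial in $N$, the remaining gap is $O(\log\log N)$.

### 3.3 Comparison with Non-adaptive Designs

We also consider a planar class $\mathcal P$, again under Assumptions 1–3 with $\sigma=0$. The sites form an $N\times N$ grid and each neighborhood is a single site. Individuals move at most one step in each coordinate per round, and no site ever holds more than four of them.

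**Theorem 4 (Price of Non-adaptivity).**

(a) We have
$$R_{\rm na}(\mathcal M_d)\ge c\,\frac hT\min\Big\{1,\frac{2^{dh}}N\Big\}.$$

(b) If $\tau<\infty$ and $T\ge2\log_2(2N)$, then
$$R_{\rm na}(\mathcal M_d)\ge\frac{c}{N^{\gamma}\,T},\qquad\gamma=\frac4{4+d\tau\log2}<1.$$

(c) In the plane,
$$R_{\rm na}(\mathcal P)\ge c\,\frac hT\min\Big\{1,\frac{h^2}{N\log^2(2h)}\Big\},\qquad R_{\rm ad}(\mathcal P)\le C\log^2(NT)\,\frac hT\min\Big\{1,\frac hN\Big\}.$$

Parts (a) and (b) also hold for designs that use all past data but not the current round's neighborhoods.

For example, suppose that individuals are re-paired at random in each round, and that $\tau=\lceil\log_2N\rceil\le T/2$. The duel design has MSE $\widetilde O(1/NT)$. Every non-adaptive design has worst-case MSE $\Omega(\tau/T)$, which a pure switchback already attains up to a logarithm [10, 13]. By (b), the product rate is out of reach for non-adaptive designs even when $d$ and $\tau$ are constants.

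Without mixing, adaptive estimation on $\mathcal M_d$ is consistent exactly when $N/(d^2T)\to\infty$. Non-adaptive estimation requires $N/2^{d\lfloor T/2\rfloor}\to\infty$. Theorems 3 and 4 are proved in Appendix C.

### 3.4 Confidence Intervals

For each duel, let $\ell$ and $w$ be the stakes that the loser and the winner brought to it. Define

$$V=NK+\frac13\sum_{\rm duels}(\ell^2+2\ell w),\qquad\beta_r=2e^{-r/\tau}\mathbf 1\{r<T\}.$$

**Proposition 1.** Under Assumptions 1 and 3 with $\sigma=0$, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$|\widehat\Delta-\Delta|\le\beta_r+\frac{4r}{NT}\sqrt{V\log\frac{36V}{\alpha^2NK}}.$$

Moreover, $\mathbb EV\le5NKD_r$.

The width thus matches the root-MSE bound of Theorem 1 up to logarithms, without knowledge of $D_r$. The case $\sigma=0$ includes outcomes in $[0,1]$ with independent noise, since that noise can be placed in the state.

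### 3.5 Scope

As in [13], individuals affect one another through treatments. We do not cover transitions or neighborhoods that depend on other individuals' states. The design needs the current neighborhoods before assignment, although any observed supersets that are functions of each individual's own state will do. Our optimality claims concern worst cases over classes, and a particular network may admit a better design.

## Appendix A. Bias Analysis

Let $b_u$ be the first active round of the ticket $u=(i,k,a)$. Its *shadow* starts from the owner's actual state and then runs under the constant arm $a$, with the same $\xi$:

$$S^u_{b_u}=S_{i,b_u},\qquad S^u_{t+1}=F_{it}(S^u_t,\mathbf a,\xi_{it}),\qquad\mathcal N^u_t=\nu_{it}(S^u_t),\qquad y^u_t=\mu_{it}(S^u_t,\mathbf a).$$

The shadow is defined whether or not the ticket survives.

**Lemma 1 (Live Tickets Follow Their Shadows).** If $u$ is active and live at the start of round $t$, then $S_{it}=S^u_t$. Consequently, in every active round,
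$$\omega_u(t)(Y_{it}-\epsilon_{it})=\omega_u(t)y^u_t.$$

*Proof.* The ticket was live after the duels of every earlier active round, so its owner's neighborhood received arm $a$ in each of those rounds. The first claim follows by induction from $b_u$. If $\omega_u(t)>0$, the neighborhood also receives arm $a$ in round $t$, which gives the second claim. ∎

Define the shadow average by

$$G_{ik}=\sum_{t\in B_k}\big(y^{(i,k,1)}_t-y^{(i,k,0)}_t\big)\in[-r,r],\qquad\widetilde\Delta=\frac1{NT}\sum_{i,k}G_{ik}.$$

**Lemma 2 (Error of the Shadow Average).** We can write
$$\widetilde\Delta-\Delta=\beta+\frac{M_{\rm odd}+M_{\rm even}}{NT},$$
where $|\beta|\le\beta_r$ almost surely. Each of $M_{\rm odd}$ and $M_{\rm even}$ is a sum of martingale differences. There are $NK$ differences in total, and each is conditionally confined to an interval of length $2r$.

*Proof.* For $k\ge1$, let $\mathcal F_k$ be generated by the initial states and by all $\xi_{it}$ and coins of blocks $B_1,\dots,B_k$. Let $\mathcal F_0$ and $\mathcal F_{-1}$ be trivial. Then $G_{ik}$ is $\mathcal F_k$-measurable.

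The variable $G_{ik}$ is a function of $i$'s state when generation $k$ becomes active and of $i$'s own later $\xi_{it}$. For $k\ge3$ that state is $\mathcal F_{k-2}$-measurable, and for $k\le2$ it is $\xi_{i0}$. In both cases $G_{1k},\dots,G_{Nk}$ are independent given $\mathcal F_{k-2}$. Hence the variables $G_{ik}-\mathbb E[G_{ik}\mid\mathcal F_{k-2}]$ with $k$ of one parity, ordered by $k$ and then by $i$, are martingale differences. Their sums are $M_{\rm odd}$ and $M_{\rm even}$.

It remains to bound $\beta=\frac1{NT}\sum_{i,k}\mathbb E[G_{ik}\mid\mathcal F_{k-2}]-\Delta$. For $k\le2$, the shadows start in round 1, so $y^u_t=y_{it}(a)$ and there is no bias. For $k\ge3$ and $t\in B_k$, the shadow and the trajectory under global arm $a$ have used the same kernels for $t-b_u\ge r$ transitions. Assumption 3 gives

$$\big|\mathbb E[y^u_t\mid\mathcal F_{k-2}]-\mathbb Ey_{it}(a)\big|\le e^{-r/\tau}.$$

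Sum over the two arms and average. ∎

## Appendix B. Variance Analysis

A *slot* is a round together with a pair of active tickets of opposite arms. The slots are visited in a deterministic order, and each has its own independent coin. Martingales in this appendix refer to the filtration that reveals all of $\xi$ first and then the coins, slot by slot. Let $\mathcal G_t$ be this filtration at the start of round $t$. The entire shadow of $u$ is $\mathcal G_{b_u}$-measurable.

In a duel with stakes $(x,x')$, the first stake changes by $\zeta=x'$ with probability $x/(x+x')$, and by $\zeta=-x$ otherwise. The second changes by $-\zeta$. Given the past,

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=xx'.\tag{1}$$

Let $u,v$ be tickets with opposite arms. Let $t_{uv}$ be the first round in which both are active and either their owners coincide or $\mathcal N^u_t\cap\mathcal N^v_t\neq\emptyset$. Set $t_{uv}=\infty$ if there is none. Let $Z_{uv}$ be the product of the stakes they bring to their duel, or zero if they never duel. Let $Z$ be the sum of $Z_{uv}$ over unordered pairs.

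**Lemma 3 (Cost of One Conflict).** Tickets $u,v$ can duel only in round $t_{uv}$. If $b_u\le b_v$, then

$$\mathbb E[Z_{uv}\mid\mathcal G_{b_v}]=\omega_u(b_v-1)\,\mathbf 1\{t_{uv}<\infty\}.$$

*Proof.* Suppose both tickets are live at their slot in round $t$. By Lemma 1, their owners' neighborhoods are $\mathcal N^u_t$ and $\mathcal N^v_t$. So they do not duel if $t<t_{uv}$, and they do duel if $t=t_{uv}$. After their slot in round $t_{uv}$, at most one is live. This proves the first claim. It also shows that, when $t_{uv}<\infty$, $Z_{uv}$ equals the product of the two stakes just before that slot. If either stake is already zero, both quantities vanish.

Condition on $\mathcal G_{b_v}$. Both shadows are then fixed, and so is the slot just described. Every earlier slot changes at most one of the two stakes, and by (1) the change has conditional mean zero. The product of the stakes is therefore a bounded martingale up to that slot. At the start of round $b_v$ it equals $\omega_u(b_v-1)\cdot1$. ∎

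**Lemma 4 (Martingale Representation).** Let $\widehat\Delta_0$ be the estimator with $Y_{it}-\epsilon_{it}$ in place of $Y_{it}$. For a slot $s$ in round $t$, let $u$ be its arm-1 ticket and $v$ its arm-0 ticket, of generations $k$ and $k'$. Let $\zeta_s$ be the change in the stake of $u$ at that slot, and put

$$c_s=\sum_{t'\in B_k,\ t'\ge t}y^u_{t'}+\sum_{t'\in B_{k'},\ t'\ge t}y^v_{t'}\in[0,2r].$$

Then $NT(\widehat\Delta_0-\widetilde\Delta)=\sum_sc_s\zeta_s$, and the summands are martingale differences.

*Proof.* By Lemma 1,

$$NT(\widehat\Delta_0-\widetilde\Delta)=\sum_{u=(i,k,a)}(2a-1)\sum_{t'\in B_k}(\omega_u(t')-1)\,y^u_{t'}.$$

Expand $\omega_u(t')-1$ as the sum of its changes in rounds up to $t'$, and collect the terms of each slot. The arm-0 ticket has change $-\zeta_s$ and sign $-1$, which gives the coefficient $c_s$. Both tickets are already active, so $c_s$ is measurable before the slot's coin. Now use (1). ∎

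**Proof of Theorem 2.** Here $K=1$, all tickets start in round 1, and the shadows are the trajectories under global treatment and global control. By Lemma 4, $\mathbb E[\widehat\Delta\mid\xi]=\widetilde\Delta$, which is the stated mean.

The conditional variance is $(NT)^{-2}\sum_s\mathbb E[c_s^2\zeta_s^2\mid\xi]$. For $u=(i,1,1)$ and $v=(j,1,0)$, only their slot in round $t_{ij}$ contributes. Its coefficient is $\sum_{t\ge t_{ij}}(y_{it}(1)+y_{jt}(0))$, a function of $\xi$. By (1) and Lemma 3, $\mathbb E[\zeta_s^2\mid\xi]=\mathbb E[Z_{uv}\mid\xi]=1$ for $(i,j)\in E$. Lemmas 1, 3 and 4 do not use independence among the entries of $\xi$. ∎

With several generations, an older stake can be correlated with the starting states of younger shadows. We handle this by a change of measure.

**Lemma 5 (Total Cost).** $\mathbb EZ\le4NKD_r$.

*Proof.* Only equal or consecutive generations are active together.

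*Equal generations.* Fix $u=(i,k,1)$ and let $v_j=(j,k,0)$. By Lemma 3, $\sum_j\mathbb EZ_{uv_j}$ is the expected number of $j$ with $t_{uv_j}<\infty$. Consider the steering rule that runs the design before round $b_u$, and afterwards gives arm 1 to $i$ and arm 0 to everyone else. Its trajectories from round $b_u$ on are the shadows of $u$ and of the $v_j$ with $j\ne i$. Hence the sum is at most $D_{i,k-1}+D_{ik}$, where $D_{i0}=0$.

*Consecutive generations.* Fix $u=(i,k,a)$ with $k<K$, and let $v_j=(j,k+1,1-a)$. These tickets are active together during $B_k$. Let $b$ be the first round of $B_k$, and let $X$ count the $j$ with $t_{uv_j}<\infty$. Lemma 3 gives

$$\sum_j\mathbb EZ_{uv_j}=\mathbb E[\omega_u(b-1)X].$$

A win multiplies a stake by the reciprocal of the probability of that win, and a loss sets it to zero. Fix $\xi$ and a sequence of duel results before round $b$. Its probability times $\omega_u(b-1)$ is therefore its probability under a rigged design, in which $u$ wins all its duels and the other duels are played as usual. Since $X$ is a function of $\xi$ and these results, the right side is the expectation of $X$ under the rigged design.

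Under that design, $u$ is live at the start of round $b$, so $S^u_b=S_{ib}$. Thus $X$ counts the contacts of $i$ in $B_k$ under the following steering rule: run the rigged design before round $b$, and afterwards give arm $a$ to $i$ and arm $1-a$ to everyone else. The sum is at most $D_{ik}$.

Adding over $i,k,a$ gives $\mathbb EZ\le\sum_{i,k}(D_{i,k-1}+3D_{ik})\le4NKD_r$. ∎

**Proof of Theorem 1.** We use $rK\le2T$ and $D_r\ge1$. By (1) and Lemmas 4 and 5,

$$\mathbb E(\widehat\Delta_0-\widetilde\Delta)^2\le\frac{4r^2\,\mathbb EZ}{(NT)^2}\le\frac{32rD_r}{NT}.$$

By Lemma 2, $\mathbb E(M_{\rm odd}+M_{\rm even})^2\le2NKr^2\le4NTr$. Therefore

$$\mathbb E(\widehat\Delta_0-\Delta)^2\le3\Big(\beta_r^2+\frac{4r}{NT}+\frac{32rD_r}{NT}\Big)\le3\beta_r^2+\frac{108rD_r}{NT}.$$

The design does not use outcomes. By Assumption 2, $\widehat\Delta-\widehat\Delta_0$ is orthogonal to $\widehat\Delta_0-\Delta$. By (1), $\mathbb E\omega_u(t)^2\le1+\sum_v\mathbb EZ_{uv}$. Each of the $2NK$ tickets is used in at most $r$ rounds, so

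$$\mathbb E(\widehat\Delta-\widehat\Delta_0)^2\le\frac{\sigma^2r(2NK+2\mathbb EZ)}{(NT)^2}\le\frac{20\sigma^2D_r}{NT}.$$

Adding the last two bounds proves the first claim. For $r=r^*$ we have $3\beta_r^2\le3/(NT)^2$, which gives the second. ∎

**Proof of Proposition 1.** We use Delyon's inequality [5], which states that $e^{z-z^2/6}\le1+z+z^2/3$ for real $z$. It holds because the logarithm of the ratio of the right side to the left vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Let $M=\sum_sc_s\zeta_s/(2r)$. The increment at a duel has square at most $\ell^2$. Its conditional variance is at most $\ell w$, a product that is known before the coin is tossed. Applying the inequality slot by slot gives, for every real $\lambda$,

$$\mathbb E\exp\big(\lambda M-\lambda^2(V-NK)/2\big)\le1.$$

Following the method of mixtures [4], integrate $\lambda$ against the centered normal law with variance $1/(NK)$. This yields $\mathbb E\big[\sqrt{NK/V}\,e^{M^2/2V}\big]\le1$. By Markov's inequality,
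$$M^2\le V\log\frac{9V}{\alpha^2NK}$$
with probability at least $1-\alpha/3$.

By Lemma 2 and the Azuma–Hoeffding inequality, each of $|M_{\rm odd}|$ and $|M_{\rm even}|$ is at most $r\sqrt{NK\log(36/\alpha^2)}$ with probability at least $1-\alpha/3$. Since
$$\widehat\Delta-\Delta=\beta+\frac{2rM+M_{\rm odd}+M_{\rm even}}{NT}$$
and $V\ge NK$, a union bound gives the interval. Finally, $\ell^2=\zeta^2$, so (1) and Lemma 5 give $\mathbb EV=NK+\mathbb EZ\le5NKD_r$. ∎

## Appendix C. Lower Bound Analysis

All the lower bounds follow from one reduction, which uses the method of two fuzzy hypotheses [18].

Fix an integer $m$ with $1\le m\le T/2$. Divide time into $J=\lfloor T/2m\rfloor$ *windows* of length $2m$. Each consists of $m$ *exposure rounds* followed by $m$ *reading rounds*. Fix $g$ disjoint groups that together contain at least $N/2$ individuals.

A *network prior* draws nonempty neighborhoods that do not depend on states, independently across windows. An individual is *$a$-pure* in a window if their whole neighborhood receives arm $a$ in all its exposure rounds. Let $n_a$ be the number of $a$-pure members of a given group in a given window.

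**Lemma 6 (Reduction to Counting).** Suppose $e^{2m/\tau}\le e^2N$. Suppose that under a design, for every group and window,

$$\mathbb E\big[\min(n_0,n_1)\mid\text{seed and data of earlier windows}\big]\le\bar n$$

for all values of the conditioning variables. Then for every estimator there is an instance satisfying Assumptions 1–3, with $\sigma=0$ and neighborhoods in the support of the prior, on which

$$\mathrm{MSE}\ge\frac{c\,m}{Tg\,(e^{4m/\tau}+\bar n)}.$$

*Proof.* Put $\rho=e^{-1/\tau}$ and $A=\rho^{2m-1}$. For $\theta\in[0,1/2]$ we construct a prior $\mathbb P_\theta$ over instances. All the draws below are independent of one another and of the neighborhoods. Outcomes are zero outside the groups and outside reading rounds.

**Part I: Transitions.** For each group and window, draw $\eta$ from the density $f(x)=4\sin^2(2\pi x)$ on $[0,1/2]$. Set $p_0=\eta$ and $p_1=\eta+\theta$.

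The state space is $\{*,0,1,\mathrm{on},\mathrm{off}\}$, and the state is reset to $*$ at the start of every window. The transitions within a window are as follows.

- In an exposure round, state $*$ or $a$ moves to $a$ if the whole neighborhood receives arm $a$. In all other cases the state moves to off.
- In the last exposure round, a result $a$ is further replaced by on with probability $p_a$, and by off otherwise.
- In reading rounds the state is unchanged.
- Each of these transitions is overridden, with probability $1-\rho$, by a jump to off.

All remaining transitions are resets. Each kernel is thus either a reset or puts mass at least $1-\rho$ on off from every state. So Assumption 3 holds. An $a$-pure individual is on in reading round $j$ with probability $p_a\rho^{m+j-1}$. Other individuals are never on.

**Part II: Outcomes.** For each individual and window, choose one of three outcome functions with equal probability. The first is constantly $0$ and the second is constantly $1$. The third is *responsive*. It has a threshold $R\in\{0,\dots,m-1\}$, drawn with $\mathbb P(R<j)=\rho^{m-j}$ for $1\le j\le m$. Its value in reading round $j$ is
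$$\mathbf 1\{j\le R\ \text{ or the state is on}\}.$$

In every case the readings are $L$ ones followed by zeros, for some $L\in\{0,\dots,m\}$. Let $Q_p$ be the law of $L$ for a pure individual with parameter $p$, averaged over the outcome function. Individuals who are not pure have law $Q_0$. For $1\le j\le m$,

$$Q_p(L\ge j)-Q_0(L\ge j)=\tfrac13\rho^{m-j}\,p\,\rho^{m+j-1}=pA/3.$$

This does not depend on $j$, so $Q_p=Q_0+\frac{pA}3(\delta_m-\delta_0)$. Both endpoints have mass at least $1/3$ under every $Q_p$. Writing $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, we obtain

$$H^2(Q_p,Q_{p'})\le A^2(p-p')^2.\tag{2}$$

**Part III: The data are nearly indistinguishable.** Condition on the seed, the earlier windows, and the current window's neighborhoods. These determine who is pure, and they are independent of the current window's $\eta$'s and outcome functions. We compare the readings of one group under $\mathbb P_0$ and $\mathbb P_\theta$. Revealing an additional variable can only increase $H^2$.

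If we reveal $p_0$, it has the same law under both priors. Given $p_0$, only the $n_1$ readings of the 1-pure members differ in law. By (2), $H^2\le n_1A^2\theta^2$.

If instead we reveal $p_1$, its two densities are $f$ and $f(\cdot-\theta)$. Their squared Hellinger distance is at most $\frac12\theta^2\int((\sqrt f)')^2=2\pi^2\theta^2\le20\theta^2$. Given $p_1$, only the $n_0$ readings of the 0-pure members differ in law. Hence $H^2\le20\theta^2+n_0A^2\theta^2$.

Taking the better of the two bounds gives $H^2\le\theta^2(20+A^2\min(n_0,n_1))$. Groups are conditionally independent, and the treatments in reading rounds are functions of the seed and the other data. The neighborhoods have the same law under both priors. Averaging over them, one window contributes at most $g\theta^2(20+A^2\bar n)$, whatever the past.

Integrating out the windows from last to first, the total $H^2$ is at most $20gJ\theta^2(1+A^2\bar n)$. Choose

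$$\theta=10^{-4}\big(gJ(1+A^2\bar n)\big)^{-1/2}.$$

The two laws of the data then have total variation distance at most $\sqrt{2H^2}\le1/400$.

**Part IV: The estimands are separated.** Under $\mathbb P_0$ we have $p_0=p_1$, so $\Delta=0$. Under $\mathbb P_\theta$, $\Delta=\frac\theta{NT}\sum U$, where the sum has one term for each grouped individual and window. There are $n\ge NJ/2$ terms, and they are independent copies of

$$U=\mathbf 1\{\text{responsive}\}\sum_{j=R+1}^m\rho^{m+j-1}\in[0,m],\qquad\mathbb EU=mA/3.$$

Since $J\ge T/4m$, we get $\mathbb E_\theta\Delta\ge\theta A/24$. Also,
$$\frac{\mathbb E_\theta\Delta^2}{(\mathbb E_\theta\Delta)^2}\le1+\frac3{nA}\le1+6e^2,$$
where the last step uses $e^{2m/\tau}\le e^2N$. Put $\delta=\theta A/96$. The Paley–Zygmund inequality gives $\mathbb P_\theta(\Delta\ge2\delta)\ge1/200$. For any estimator $\widehat\Delta$, Part III now gives

$$\mathbb P_0(\widehat\Delta\ge\delta)+\mathbb P_\theta(\widehat\Delta<\delta,\ \Delta\ge2\delta)\ge\frac1{200}-\frac1{400}.$$

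On each of these events the error is at least $\delta$. So some instance has MSE at least $\delta^2/800$. Substituting $\theta$, and using $J\le T/2m$ and $A^{-2}\le e^{4m/\tau}$, completes the proof. ∎

In the constructions below, each individual outside the groups is isolated at a site of their own.

**Proof of Theorem 3.**

*Upper bound.* In $\mathcal M_d$, an individual has at most $d(d+1)$ other contacts per round. Hence $D_r\le\min\{N,3d^2r\}$. Apply Theorem 1 and note that $r^*\le Ch\log(NT)$. If $\tau\ge T$, then $r^*=T\le3h$.

*Lower bound in (a).* Put
$$s=\min\{\lfloor(d+2)/3\rfloor,\lfloor\sqrt N\rfloor\},\qquad q=\min\{h,\lfloor N/s^2\rfloor\}.$$
Form $g=\lfloor N/(qs^2)\rfloor$ groups, each indexed by $\mathbb Z_q\times[s]\times[s]$. They cover at least half the individuals, and $qs^2\ge\frac19\min\{N,d^2h\}$.

In round $t$, join distinct members $(x,y,z)$ and $(x',y',z')$ in either of two cases:

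- $x=x'$, and $y=y'$ or $z=z'$;
- $x+x'\equiv t\pmod q$ and $y=y'$.

The degree is at most $2(s-1)+s\le d$. When $t\equiv x+x'$, the closed neighborhoods of $(x,y,z)$ and $(x',y',z')$ both contain $(x',y,z')$. So every two members of a group are in contact during any $h$ consecutive rounds. A group therefore cannot contain both a 0-pure and a 1-pure member, under any design. Apply Lemma 6 with $m=h$ and $\bar n=0$. The graph sequence is deterministic, so announcing it changes nothing.

*Part (b).* Take one group of $2\lfloor N/2\rfloor$ individuals, with an independent uniform perfect matching in each round. Let $m=h_1$ and $x=\lceil12N\log(em)/m\rceil$.

Fix two disjoint sets of size $x$, and reveal the partners of the first set one at a time. Unless the second set is hit, this takes at least $x/2$ steps, and each step hits the second set with probability at least $x/N$. So one matching has no edge between the sets with probability at most $e^{-x^2/2N}$.

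The 0-pure and 1-pure sets are disjoint and have no edge between them in any exposure round. A union bound over pairs of sets gives, for every design,

$$\mathbb P\big(\min(n_0,n_1)\ge x\big)\le(eN/x)^{2x}e^{-mx^2/2N}\le e^{-4x}\le1/N.$$

Here we used $x\ge N/m\ge\sqrt N$. We may thus take $\bar n=x+1$. Since $e^{4m/\tau}\le e^4\sqrt N\le e^4N/m$, Lemma 6 gives the claim. ∎

**Proof of Theorem 4.**

*Parts (a) and (b).* Take one group of $(d+1)\lfloor N/(d+1)\rfloor$ individuals. In each round, partition it independently and uniformly into cliques of size $d+1$. Suppose $W_t$ is chosen without seeing the current partition, and gives arm $a$ to a fraction $\phi_a$ of the group. An individual's clique then receives arm $a$ throughout with probability at most $\phi_a^d$.

Let $n_a(j)$ count the members whose neighborhoods received only arm $a$ in the first $j$ exposure rounds. By the Cauchy–Schwarz inequality,

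$$\mathbb E\Big[\sqrt{n_0(j)n_1(j)}\ \Big|\ \text{past}\Big]\le(\phi_0\phi_1)^{d/2}\sqrt{n_0(j-1)n_1(j-1)}\le2^{-d}\sqrt{n_0(j-1)n_1(j-1)}.$$

So we may take $\bar n=N2^{-dm}$. Lemma 6 with $m=h$ proves (a).

For (b), take $m=\lceil\frac{\gamma\tau}4\log N\rceil\le\log_2(2N)\le T/2$. Then $e^{4m/\tau}\le e^4N^\gamma$ and $N2^{-dm}\le N^\gamma$, and Lemma 6 applies again.

*Part (c).* The upper bound follows from Theorem 1 and $D_r\le\min\{N,1+3r\}$.

For the lower bound, take $m=h$. Let $q$ be the largest odd integer with $q^2\le N$ and $q\lceil2\log_2q\rceil\le h$. Then $q\ge c\min\{\sqrt N,h/\log(2h)\}$. Form $\lfloor N/q^2\rfloor$ groups indexed by $\mathbb Z_q^2$, each in its own square of the grid.

In round $t$, member $x$ occupies the point $(|x_1+X_{t1}|,|x_2+X_{t2}|)$ of its square. Here $|\cdot|$ is the cyclic distance to $0$, and $X_t\in\mathbb Z_q^2$ is a common shift. Each site then holds at most four individuals.

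Within each window, let $X_t$ be independent and uniform at the checkpoints $q,2q,\dots,\lceil2\log_2q\rceil q$, and let it be $0$ in the last round. Interpolate by steps of at most one in each coordinate. The resulting motion is allowed in $\mathcal P$ and is independent across windows.

Given the seed, a non-adaptive schedule is fixed. At each checkpoint, every member's site has the same law. So it receives arm $a$ with a common probability $\phi_a$, where $\phi_0+\phi_1=1$. Independence across checkpoints gives

$$\mathbb En_0\cdot\mathbb En_1\le q^4\,4^{-\lceil2\log_2q\rceil}\le1.$$

Hence $\mathbb E\min(n_0,n_1)\le1$. Lemma 6 with $\bar n=1$ gives MSE at least $c\,hq^2/NT$, as claimed. ∎
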